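\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Finding a Hidden Edge Deterministically:\\ Tight Bounds for Stars and Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic algorithms that must output one edge of a hidden $n$-vertex graph from a known family, by asking whether chosen vertex sets contain an edge. For non-adaptive algorithms, Kupfer and Nisan proved linear lower bounds for Stars and Matchings, and asked to close the gaps to their upper bounds of $O(n\log n)$ and $O(n\log^2 n)$. We show that the answer is $\Theta(n\log n)$ for both families, and $\Theta(nd\log(2n/d))$ for graphs of maximum degree at most $d$.

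Our main tool is a lower bound for finding one element of a hidden set with arbitrary non-adaptive disjunction queries. It applies to every family of sets that is closed under taking subsets, and it depends only on how many sets of a given size the family contains. An example shows that this dependence is optimal.

Finally, for every fixed number of rounds $r$, finding an edge of a hidden forest takes $\tilde\Theta(n^{2/(r+1)})$ deterministic queries, compared with $\Theta(n^{2/r})$ for general graphs.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that some of $n$ vertices are secretly paired up, and you have to name one of the pairs. You may submit a list of vertex sets, and you will be told which of them contain a pair. The list is submitted once, and it has to work for every pairing. How long must it be?

This question is due to Kupfer and Nisan~\cite{KN}. In an arbitrary hidden graph, a deterministic non-adaptive algorithm needs $\binom n2$ queries to find an edge~\cite{Katona}. Kupfer and Nisan showed that nearly linearly many queries suffice if the graph is promised to be a clique, a star or a matching. They proved a linear lower bound for each family and matched it for cliques. Closing the remaining polylogarithmic gaps is the first of their open problems. We close all the deterministic ones. In particular, neither stars nor matchings admit a linear number of queries.

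\subsection{Warmup}

It is instructive to see why the standard arguments stop at $\Omega(n)$ for matchings. One argument observes that some query must contain exactly one edge of the hidden graph. This cannot give more than $n$, since for every nonempty matching, one of the prefixes $\set{1,\dots,i}$ contains exactly one edge.

Another argument is to \emph{peel} the graph: run the algorithm, delete the edge that it finds, and repeat. Start from a perfect matching, and record for each of the $q$ queries the step at which its answer turns negative. From this record we can replay the process and recover the matching. There are $2^{\Theta(n\log n)}$ perfect matchings, and the record takes about $q\log n$ bits, so again we only get $q=\Omega(n)$.

We will show that for $q=\Theta(n\log n)$ the record can be compressed to a constant number of bits per query, and that this constant grows only logarithmically as $q$ decreases. This forces $q=\Omega(n\log n)$.

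\subsection{Our Results}

The compression does not use the graph structure. Consider a hidden subset $X$ of $M$ items, and \emph{disjunction queries}, which ask whether a chosen set of items meets $X$. We are promised that $X$ belongs to a family $\Delta$ that is \emph{down-closed}, that is, closed under taking subsets. Let $\Delta_b$ be the set of its members of size $b$.

\begin{theorem}\label{thm:general}
Let $\Delta$ be a down-closed family over $M$ items. Suppose that a deterministic non-adaptive algorithm finds an element of every nonempty $X\in\Delta$ using $q\ge1$ disjunction queries. Let $1\le b\le M$ and $L=b\ln(M/b)$. Then
\[
|\Delta_b|\le\left(6+\frac{30L}{q}\right)^{3q}.
\]
In particular, for every fixed $\varepsilon>0$, if $|\Delta_b|\ge e^{\varepsilon L}$ then $q=\Omega(L)$. There are families with arbitrarily large $L/q$ for which the inequality is tight up to the constant in the exponent.
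\end{theorem}

For $b\le M/2$, it is known that $O(L)$ queries handle \emph{all} sets of size at most $b$, and there are $e^{\Theta(L)}$ such sets. So a down-closed promise that keeps any fixed power of the number of $b$-sets saves at most a constant factor. Matchings are such a promise.

We now return to queries that specify a set of vertices, called Independent Set (IS) queries. Let $H_n=\sum_{i=1}^n1/i$.

\begin{theorem}\label{thm:special}
The following hold for deterministic non-adaptive edge finding with IS queries.
\begin{itemize}
\item For Matchings, $\Theta(n\log n)$ queries are necessary and sufficient. More generally, the complexity for graphs of maximum degree at most $d$ is $\Theta(nd\log(2n/d))$, for all $1\le d<n$. The lower bounds hold even for arbitrary disjunction queries.
\item For Stars, and for Overlapping-Product graphs, at least $n(H_n-1)$ queries are necessary. Hence the $n\lceil\log_2n\rceil$ queries of~\cite{KN} are optimal up to a factor of $1/\ln2+o(1)$.
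\end{itemize}
\end{theorem}

By Ramsey's theorem, every graph with many edges has a large induced clique, star or matching. As a result, these three families determine which hereditary promises allow $o(n\log n)$ queries.

\begin{theorem}\label{thm:hereditary}
Let $\G$ be a fixed class of graphs that contains a graph with an edge and is closed under isomorphism, taking induced subgraphs and adding isolated vertices. The deterministic non-adaptive IS complexity of finding an edge in an $n$-vertex member of $\G$ is
\begin{enumerate}
\item $\Theta(\log n)$, if the members of $\G$ have a bounded number of edges;
\item $\Theta(n)$, if the number of edges is unbounded, but $\G$ omits some star and some matching;
\item $\Omega(n\log n)$, otherwise.
\end{enumerate}
\end{theorem}

Our last result concerns $r$ rounds of queries. For fixed $r$, general graphs take $\Theta(n^{2/r})$ deterministic queries~\cite{GV,KN}. We determine, up to logarithmic factors, how much sparsity helps.

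\begin{theorem}\label{thm:rounds}
Fix $r\ge1$, and let $1\le d<n$. A deterministic $r$-round algorithm that finds an edge in a hidden union of $d$ forests needs
\[
\Omega\left(\min\set{n^{2/r},\,(nd)^{2/(r+1)}}\right)
\]
queries, even if arbitrary disjunctions are allowed. There is such an algorithm that makes $O\left(\min\set{n^{2/r},(nd\log^2n)^{2/(r+1)}}\right)$ IS queries.
\end{theorem}

Thus, up to logarithmic factors, knowing that the graph is a forest is worth exactly one extra round. Table~\ref{table:results} compares the new bounds with the earlier ones.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
 & Earlier bounds \cite{KN,GV} & This paper\\ \hline
Star, Overlapping-Product & $\Omega(n)$, $O(n\log n)$ & $\Theta(n\log n)$\\
Matching & $\Omega(n)$, $O(n\log^2n)$ & $\Theta(n\log n)$\\
Maximum degree $d$ & -- & $\Theta(nd\log(2n/d))$\\
Forest ($r$ rounds, $r$ fixed) & $\Omega(n^{1/r})$, $O(n^{2/r})$ & $\tilde\Theta(n^{2/(r+1)})$
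\end{tabular}
\caption{Deterministic IS query complexity. The first three rows are non-adaptive.}
\label{table:results}
\end{table}

\subsection{Paper's Structure}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets up the model. Theorem~\ref{thm:general} is proved in Section~\ref{sec:general}, Theorems~\ref{thm:special} and~\ref{thm:hereditary} in Section~\ref{sec:special}, and Theorem~\ref{thm:rounds} in Section~\ref{sec:rounds}. Section~\ref{sec:discussion} lists what remains open.

\section{Context and Related Work}\label{sec:related}

\subsection{Tasks}

\begin{itemize}
\item \textbf{Finding one element with no promise.} Over $M$ items, deterministic algorithms need $M$ non-adaptive disjunction queries~\cite{Katona}, and $\Theta(M^{1/r})$ queries for a fixed number $r$ of rounds~\cite{GV,ACK}. The linear lower bounds of~\cite{KN} for stars and matchings are reductions from this problem. For randomized non-adaptive algorithms, see~\cite{KRW,BH,Bshouty}.

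\item \textbf{Tracing a single user.} The closest relative of Theorem~\ref{thm:general} is the case where $\Delta$ consists of all sets of size at most $b$. It was introduced by Cs\H{u}r\"os and Ruszink\'o~\cite{CR}, and its complexity is $\Theta(b\log(2M/b))$~\cite{CR,AA,BH}. Restricting the input to a suitable set of pairs does not transfer this bound to matchings in a useful way: if every two pairs in the set form a matching, then the set has at most $n/2$ pairs.

\item \textbf{Learning the whole input.} Alon et al.~\cite{ABKRS} showed that learning a hidden matching deterministically takes $\Theta(n^2)$ non-adaptive IS queries. Gonen, Langberg and Sprintson~\cite{GLS} studied group testing under a general promise $\Delta$. For learning, $\log_2|\Delta|$ is a trivial lower bound. For finding one element it is not a lower bound, even up to a constant and even for down-closed families (Proposition~\ref{pro:chains}).
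\end{itemize}

\subsection{Techniques}

Recovering a set by repeatedly finding and deleting an element is a known idea. Kapralov et al.~\cite{KNPWWY} use it for the universal relation, and Assadi, Chakrabarty and Khanna~\cite{ACK} note it for linear queries. In those settings the decoder can account for a deletion by itself. For a disjunction it cannot, and our contribution is to bound the advice that it needs. We do so with multiplicative updates charged to a relative entropy, a method used for answering counting queries by Hardt and Rothblum~\cite{HR}.

Our algorithms reuse the prefix queries, recursive halving and partitioning of~\cite{KN}. In all rounds but the last, the adversary in Section~\ref{sec:rounds} is the usual one for a hidden set~\cite{GV,ACK}.

\section{Model and Preliminaries}\label{sec:model}

Let $U$ be a set of $M$ items, and let $X\subseteq U$ be hidden. For graphs, $U=\binom V2$ with $|V|=n\ge2$, and $X$ is the edge set.

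\begin{definition}
A \emph{disjunction query} is a set $Q\subseteq U$. It is \emph{positive} if $Q\cap X\ne\emptyset$, and \emph{negative} otherwise. For $A\subseteq V$, the \emph{IS query} $A$ is the disjunction query $\binom A2$.
\end{definition}

All algorithms in this paper are deterministic. A non-adaptive algorithm consists of queries $Q_1,\dots,Q_q$ and an output function $f$, applied to the answer vector $a(X)\in\set{0,1}^q$. It \emph{solves} $\Delta$ if $f(a(X))\in X$ for every nonempty $X\in\Delta$, and it reports ``none'' on the empty set. The last requirement costs at most one query and is not used in Theorem~\ref{thm:general}. In an $r$-round algorithm, the queries of each round are chosen after seeing the answers of the earlier rounds, and we count all queries.

As in~\cite{KN}, Stars, Cliques and Matchings may have isolated vertices and may be edgeless. An Overlapping-Product graph has edge set $\set{\set{x,y}\mid x\in A,\ y\in B,\ x\neq y}$ for some $A,B\subseteq V$. Every Star is of this form. We write $[n]=\set{1,\dots,n}$ and $\log=\log_2$. A tilde hides factors polylogarithmic in $n$.

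We use the known upper bound for tracing a single user~\cite{AA,BH} in the following form. A proof is included in Appendix~\ref{app:missing}.

\begin{proposition}\label{pro:tracing}
For $1\le d\le N$ there is a non-adaptive algorithm with $O(d\log(2N/d))$ disjunction queries that finds an element of every nonempty $X\subseteq[N]$ of size at most $d$. On larger sets it may fail, but it never outputs an element outside $X$.
\end{proposition}

\section{Finding an Element in a Hidden Set}\label{sec:general}

\subsection{Lower Bound for Down-Closed Families}

Fix an algorithm as in Theorem~\ref{thm:general}, and let $X\in\Delta_b$. The \emph{peeling} of $X$ is given by
\[
X_0=X,\qquad x_t=f(a(X_{t-1})),\qquad X_t=X_{t-1}\setminus\set{x_t}\qquad(t=1,\dots,b).
\]
Since $\Delta$ is down-closed, $x_t\in X_{t-1}$ for every $t$, and so $X=\set{x_1,\dots,x_b}$.

We want a decoder to follow this sequence using little advice. It will keep weights $\mu:U\to\mathbb R_{\ge0}$ and treat $\mu(Q_j)=\sum_{x\in Q_j}\mu(x)$ as a prediction of $|X_t\cap Q_j|$. While the prediction is roughly right, the query is positive. The first time it is found to be wrong, we reveal the exact count, and the decoder can maintain that count from then on. A large count is expensive to reveal, but it also allows a large improvement of the weights.

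Formally, start with $\mu(x)=b/M$ for all $x\in U$ and with all queries \emph{open}. For $t=0,1,\dots,b$, stage $t$ is as follows.
\begin{enumerate}
\item If $t\ge1$, pass from $X_{t-1}$ to $X_t$ and set $\mu(x_t)=0$.
\item For $j=1,\dots,q$ in order, if $Q_j$ is open and either $t=0$ or $x_t\in Q_j$, \emph{inspect} $Q_j$. Let $N=|X_t\cap Q_j|$, and let $w=\mu(Q_j)$ under the current weights.
\begin{itemize}
\item If $w/2<N<2w$, the inspection \emph{passes} and nothing changes.
\item Otherwise $Q_j$ becomes \emph{closed}, and we put $N_j=N$ and $w_j=w$. If $w>0$, we multiply the weight of every item of $Q_j$ by $N/w$.
\end{itemize}
\end{enumerate}
An inspection can pass only if $N\ge1$. Hence every query is eventually closed, at the latest in the first stage with $X_t\cap Q_j=\emptyset$. The items of the current set $X_t$ always have positive weight, because a multiplication that affects one of them has $N\ge1$. In particular, $w=0$ implies $N=0$.

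\begin{lemma}\label{lem:potential}
$\sum_{j=1}^q(N_j+w_j)\le10L$.
\end{lemma}
\begin{proof}
Let $Y$ denote the current set, and define
\[
\Phi=\mu(U\setminus Y)+\sum_{x\in Y}\bigl(\mu(x)-1-\ln\mu(x)\bigr)=\mu(U)-|Y|-\sum_{x\in Y}\ln\mu(x).
\]
All terms in the first expression are nonnegative, so $\Phi\ge0$. By the second expression, $\Phi$ starts at $b\ln(M/b)=L$. Step 1 deletes one nonnegative term, so it does not increase $\Phi$.

Suppose that a query is closed with $w>0$, and let $z=N/w$. Then $\mu(U)$ changes by $N-w$, and $N$ items of $Y$ have their weights multiplied by $z$. Thus $\Phi$ decreases by
\[
N\ln z-N+w=w\,g(z),\qquad\text{where } g(z)=z\ln z-z+1
\]
and $0\ln0=0$. The inspection did not pass, so $z\le1/2$ or $z\ge2$. In both cases $g(z)\ge(1+z)/10$. For $z\le1/2$, this holds since $g(z)\ge g(1/2)>0.15$. For $z\ge2$, it holds since $g(2)>0.3$ and $g'(z)=\ln z>0.1$.

So closing $Q_j$ decreases $\Phi$ by at least $(N_j+w_j)/10$. This is also true when $w_j=N_j=0$. Summing over $j$ proves the lemma.
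\end{proof}

It remains to tell the decoder \emph{when} each query is closed. Naming the stage would cost $\log b$ bits, as in the warmup. We describe this moment through the weight of the query instead. Let $k_j=\lceil w_j\rceil$, and let $s_j$ be the number of passed inspections of $Q_j$ in which $w\le k_j$. The \emph{code} of $X$ is the list of $3q$ nonnegative integers $(N_j,k_j,s_j)_{j\in[q]}$.

\begin{lemma}\label{lem:short}
The entries of the code sum to at most $30L+3q$.
\end{lemma}
\begin{proof}
An inspection counted by $s_j$ has $1\le N<2w\le2k_j$. Different inspections of $Q_j$ have different values of $N$, since each inspection after the first follows the deletion of an item of $Q_j$. Hence $s_j\le2k_j$, and $N_j+k_j+s_j\le N_j+3w_j+3$. Now apply Lemma~\ref{lem:potential}.
\end{proof}

\begin{lemma}\label{lem:decode}
The code of $X$ determines $X$.
\end{lemma}
\begin{proof}
The decoder knows the algorithm, $b$ and the code. We show by induction that it can replay the process, knowing at each moment the weights, the open queries and the items deleted so far. This is clear at the start.

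Consider stage $t$, where $x_t$ is already known if $t\ge1$. The decoder performs Step 1, and it knows which queries to inspect. At an inspection of $Q_j$ it computes $w$. By the definitions of $k_j$ and $s_j$, this inspection closes $Q_j$ if and only if $w\le k_j$ and exactly $s_j$ earlier inspections of $Q_j$ had weight at most $k_j$. In that case the decoder reads $N=N_j$ from the code and updates the weights. Otherwise there is nothing to update.

At the end of the stage, the decoder finds $a(X_t)$ as follows. If $Q_j$ is closed, then $|X_t\cap Q_j|$ equals $N_j$ minus the number of items of $Q_j$ deleted since it was closed. If $Q_j$ is open, then its latest inspection passed and no item of $Q_j$ has been deleted since, so $Q_j$ is positive. For $t<b$, the decoder now computes $x_{t+1}=f(a(X_t))$ and continues. In the end it knows $x_1,\dots,x_b$.
\end{proof}

There are $\binom{T+3q}{3q}$ lists of $3q$ nonnegative integers with sum at most an integer $T$. By Lemmas~\ref{lem:short} and~\ref{lem:decode},
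\[
|\Delta_b|\le\binom{\lfloor30L\rfloor+6q}{3q}\le\left(e\left(2+\frac{10L}q\right)\right)^{3q}\le\left(6+\frac{30L}q\right)^{3q}.
\]
If $|\Delta_b|\ge e^{\varepsilon L}$, then $z=L/q$ satisfies $\varepsilon z\le3\ln(6+30z)$. So $z$ is bounded in terms of $\varepsilon$, and $q=\Omega(L)$.

\subsection{A Tight Example}

One might hope for the simpler bound $|\Delta|\le2^{O(q)}$. The next example rules this out.

\begin{proposition}\label{pro:chains}
For all integers $k\ge2$ and $h\ge1$, there is a down-closed family over $M=h(2^k-1)$ items that is solved by $q=hk$ disjunction queries and has $(k!)^h$ members of size $b=hk$.
\end{proposition}
\begin{proof}
The items are the pairs $(i,A)$ with $i\in[h]$ and $\emptyset\ne A\subseteq[k]$. A set $X$ belongs to $\Delta$ if, for each $i$, the sets $A$ with $(i,A)\in X$ form a chain under inclusion. This family is down-closed. A member of size $hk$ is a choice of $h$ maximal chains, so there are $(k!)^h$ of them.

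For every $i\in[h]$ and $j\in[k]$, query $\set{(i,A)\mid j\in A}$. The answers reveal the union of each chain, and the union of a nonempty chain is one of its members.
\end{proof}

Here $L/q=\ln((2^k-1)/k)=\Theta(k)$ and $|\Delta_b|\ge k^{q/2}$. Hence $|\Delta_b|\ge(6+30L/q)^{\Omega(q)}$, which completes the proof of Theorem~\ref{thm:general}.

\section{Finding an Edge in Special Cases}\label{sec:special}

\subsection{Matchings and Bounded-Degree Graphs}

\begin{lemma}\label{lem:Udegree}
For $1\le d<n$, an edge in a graph of maximum degree at most $d$ can be found with $O(nd\log(2n/d))$ non-adaptive IS queries. For Matchings, $n(\lceil\log n\rceil+1)$ queries suffice.
\end{lemma}
\begin{proof}
Let $V=[n]$, and let $\mathcal F$ be the family of queries of Proposition~\ref{pro:tracing} for $N=n$. For every $v\in V$, query the prefix $[v]$ and the sets $\set v\cup(S\cap[v-1])$ for $S\in\mathcal F$.

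If no prefix is positive, the graph is edgeless. Otherwise let $[u]$ be the first positive prefix, and let $Z$ be the set of neighbors of $u$ in $[u-1]$. Then $[u-1]$ is independent and $1\le|Z|\le d$. The query $\set u\cup(S\cap[u-1])$ is positive exactly when $S$ meets $Z$, so we find a neighbor of $u$.

For $d=1$ we have $|Z|=1$. It is then enough to let $\mathcal F$ contain, for each of the $\lceil\log n\rceil$ bit positions, the vertices whose binary name has a $1$ in that position.
\end{proof}

\begin{lemma}\label{lem:Ldegree}
For $1\le d<n$, finding an edge in a graph of maximum degree at most $d$ requires $\Omega(nd\log(2n/d))$ non-adaptive disjunction queries.
\end{lemma}
\begin{proof}
We may assume $n\ge64$. We may also assume $d\le n/64$, since the case $d=\lfloor n/64\rfloor$ gives $\Omega(n^2)$ for all larger $d$. Let $\Delta$ consist of the edge sets of maximum degree at most $d$. It is down-closed. Put $M=\binom n2$ and $b=\lfloor nd/4\rfloor$.

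Build a member of $\Delta_b$ one edge at a time. At every step at most $2b/d\le n/2$ vertices have degree $d$. The number of choices for the next edge is therefore at least
\[
\frac12\cdot\frac n2\left(\frac n2-1\right)-b\ \ge\ \frac{n^2}8-\frac n4-\frac{n^2}{256}\ \ge\ \frac{n^2}{16}\ \ge\ \frac M8 .
\]
Each graph is obtained in at most $b!\le b^b$ orders. Since $M/b\ge2(n-1)/d\ge64$, we get
\[
|\Delta_b|\ge\left(\frac M{8b}\right)^b\ge\left(\frac Mb\right)^{b/2}=e^{L/2}.
\]
Theorem~\ref{thm:general} with $\varepsilon=1/2$ gives $q=\Omega(L)=\Omega(nd\log(2n/d))$.
\end{proof}

\subsection{Stars and Overlapping-Product Graphs}

Stars need a different argument, because $2n$ arbitrary disjunctions suffice for them. Indeed, asking for each vertex whether some edge contains it, and whether some edge avoids it, reveals a center and its neighbors. For IS queries, we show that each possible center needs queries of many sizes, while a small query serves only a few centers.

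\begin{lemma}\label{lem:Lstar}
Finding an edge in a hidden Star requires at least $n(H_n-1)$ non-adaptive IS queries.
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the family of queried vertex sets, which we may assume are nonempty. Fix $v\in V$, and peel the star that joins $v$ to all other vertices. Let $\set{v,u_1},\dots,\set{v,u_{n-1}}$ be its edges in the order of deletion.

Deleting $\set{v,u_i}$ changes the output of the algorithm. So some $A_i\in\mathcal F$ turns from positive to negative at this step. This set contains $v$ and $u_i$, and it contains none of $u_{i+1},\dots,u_{n-1}$. Hence $|A_i|\le i+1$. A query turns negative only once, so $A_1,\dots,A_{n-1}$ are distinct. Summing over all centers,
\[
|\mathcal F|=\sum_{v\in V}\ \sum_{A\in\mathcal F:\,v\in A}\frac1{|A|}\ \ge\ n\sum_{i=1}^{n-1}\frac1{i+1}=n(H_n-1).\qedhere
\]
\end{proof}

Stars are Overlapping-Product graphs, and Kupfer and Nisan~\cite{KN} find an edge in any Overlapping-Product graph with $n\lceil\log n\rceil$ non-adaptive IS queries. Together with Lemmas~\ref{lem:Udegree}--\ref{lem:Lstar}, this proves Theorem~\ref{thm:special}.

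\subsection{Hereditary Classes}

We need two standard facts, which are proved in Appendix~\ref{app:missing}.

\begin{lemma}\label{lem:standard}
\begin{enumerate}
\item[(a)] For fixed $s$, a graph on $N\ge2$ vertices with at most $s$ non-isolated vertices can be learned with $O(\log N)$ non-adaptive IS queries.
\item[(b)] For every $k$ there is $s(k)$ such that every graph with more than $s(k)$ non-isolated vertices has a clique on $k$ vertices, an induced star with $k$ edges, or an induced matching with $k$ edges.
\end{enumerate}
\end{lemma}

The \emph{halving tree} of $V$ has root $V$, and every node with at least two vertices is split into two children whose sizes differ by at most one. If $T$ is a minimal node that contains an edge, then both children of $T$ are independent sets.

\begin{proof}[Proof of Theorem~\ref{thm:hereditary}]
In case 1, the upper bound is Lemma~\ref{lem:standard}(a). The class contains all $\binom n2$ single-edge graphs, and these need distinct answer vectors. This gives the lower bound.

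In case 3, the class contains all Stars or all Matchings, and Theorem~\ref{thm:special} applies.

In case 2, the closure properties give $k_0\ge3$ such that no member of $\G$ has an induced star or an induced matching with $k_0$ edges. The number of edges is unbounded, so Lemma~\ref{lem:standard}(b) shows that $\G$ contains all Cliques. Start from the complete graph, and repeatedly isolate one endpoint of the edge found. Each of the $n-1$ steps changes the output and so turns a new query negative. Hence at least $n-1$ queries are needed.

For the upper bound, note that a bipartite member of $\G$ has at most $s(k_0)$ non-isolated vertices. At each node $T$ of the halving tree with $|T|\ge2$, query $T$ and the $O(\log|T|)$ subsets of $T$ given by Lemma~\ref{lem:standard}(a) for $s=s(k_0)$. A minimal positive node induces a bipartite member of $\G$, so we learn its edges. The number of queries satisfies $F(n)\le F(\lceil n/2\rceil)+F(\lfloor n/2\rfloor)+O(\log n)$, and so $F(n)=O(n)$.
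\end{proof}

\section{Edge Finding Using $r$ Rounds}\label{sec:rounds}

Throughout this section $r$ is fixed. For Matchings, $\tilde O(n^{1/r})$ queries suffice: $r-1$ rounds of prefix queries confine the vertex $u$ of Lemma~\ref{lem:Udegree} to $O(n^{1/r})$ candidates, and the last round asks the queries of that lemma for these candidates. Theorem~\ref{thm:rounds} shows that forests have the same exponent for $r=1$, but are polynomially harder for every $r\ge2$.

\begin{lemma}\label{lem:Urounds}
An edge in a union of $d$ forests can be found in $r$ rounds with $O((nd\log^2n)^{2/(r+1)})$ IS queries.
\end{lemma}
\begin{proof}
We first give a one-round algorithm with $O(Nd\log^2N)$ queries for $N\ge2$ vertices. Query every node $T$ of the halving tree with $|T|\ge2$. For each $v\in T$, let $T'$ be the child of $T$ that does not contain $v$. Ask the queries of Proposition~\ref{pro:tracing} on $T'$ with size bound $\min\set{2d,|T'|}$, adding $v$ to each of them.

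In a minimal positive node $T$, both children are independent, so these are disjunction queries about the neighbors of $v$ in $T$. The graph induced on $T$ is a union of $d$ forests, so one of its non-isolated vertices has degree less than $2d$. We find a neighbor of that vertex, and no vertex of $T$ yields a false neighbor.

For $r$ rounds, let $k=\lceil(nd\log^2n)^{1/(r+1)}\rceil\ge2$. In each of the first $r-1$ rounds, split the current vertex set into $2k$ nearly equal, possibly empty, parts. Query all unions of two parts and keep a positive one; if there is none, the graph is edgeless. This takes $O(k^2)$ queries and reduces the size from $N$ to at most $N/k+2$. So $N\le n/k^{r-1}+4$ vertices remain for the last round. If $N\le8$, query all pairs. Otherwise $N\le2n/k^{r-1}$, and the one-round algorithm makes $O(nd\log^2n/k^{r-1})=O(k^2)$ queries.
\end{proof}

For the lower bound we use two classical results; see~\cite[Chapter 11]{Oxley}. By the matroid union theorem, the unions of $d$ forests are the independent sets of a matroid on $\binom V2$. Let $\rho$ be its rank function. Rado's theorem states that if sets $P_1,\dots,P_s$ satisfy $\rho(\bigcup_{j\in J}P_j)\ge|J|$ for all $J\subseteq[s]$, then there are distinct $e_j\in P_j$ that form an independent set of the matroid.

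\begin{lemma}\label{lem:rank}
Let $\beta(x)=2x+2x^2/d^2$. Every $P\subseteq\binom V2$ satisfies $|P|\le\beta(\rho(P))$.
\end{lemma}
\begin{proof}
Remove a maximal forest from $P$, and repeat this $d$ times in all. If at least half of $P$ is removed, then $|P|\le2\rho(P)$. Otherwise each forest was maximal in a graph with at least $|P|/2$ edges. A graph whose maximal forests have $x$ edges has at most $\binom{x+1}2\le x^2$ edges. Hence $\rho(P)\ge d\sqrt{|P|/2}$.
\end{proof}

\begin{lemma}\label{lem:Lrounds}
If an $r$-round algorithm finds an edge in every nonempty union of $d$ forests using at most $q$ disjunction queries, then
\[
\binom n2<5(q+1)^r+\frac{4(q+1)^{r+1}}{d^2}.
\]
\end{lemma}
\begin{proof}
By stopping the algorithm if necessary, we may assume that it makes at most $q$ queries on every sequence of answers. For $0\le i\le r-1$, let
\[
m_i=\bigl(2\beta(q+1)+1\bigr)(q+1)^{r-1-i}.
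\]
The right-hand side in the lemma is at least $m_0$. We assume $\binom n2\ge m_0$ and describe an adversary that defeats the algorithm.

Initially all pairs are \emph{live}. Whenever the adversary answers a query negatively, it \emph{kills} all pairs in that query. We add the query $\binom V2$ as round $0$ and answer it positively. The adversary ensures that after round $i\le r-1$, every positive query has at least $m_i$ live pairs.

In round $i$ with $1\le i\le r-1$, as long as some unanswered query has fewer than $m_i$ live pairs, the adversary answers it negatively. It then answers the rest positively. At most $qm_i$ pairs are killed, so each earlier positive query keeps at least $m_{i-1}-qm_i=m_i$ live pairs.

For a set $J$ of queries, let $P(J)$ be the set of currently live pairs in their union. In round $r$, as long as some nonempty set $J$ of unanswered queries has $\rho(P(J))\le|J|$, the adversary answers all of $J$ negatively. It then answers the rest positively. By Lemma~\ref{lem:rank}, each such step kills at most $\beta(|J|)$ pairs. The sets $J$ are disjoint, and $\beta$ is increasing and superadditive, so at most $\beta(q)$ pairs are killed in this round.

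We claim that now $\rho(P(J))\ge|J|+1$ for every nonempty set $J$ of positive queries. If all of $J$ belongs to round $r$, this is the stopping condition. Otherwise $J$ contains an earlier query, which has at least $m_{r-1}-\beta(q)>\beta(q+1)$ live pairs. Then Lemma~\ref{lem:rank} gives $\rho(P(J))>q+1\ge|J|$.

Finally, if the algorithm outputs a pair, kill that pair as well. Every rank drops by at most one, so Rado's theorem applies to the live parts of the positive queries. It gives a union of $d$ forests that consists of live pairs and meets every positive query. This graph is nonempty because of round $0$, and it agrees with all answers. The output of the algorithm is not one of its edges, a contradiction.
\end{proof}

One of the two terms in Lemma~\ref{lem:Lrounds} must be at least $\frac12\binom n2$, which gives the lower bound of Theorem~\ref{thm:rounds}. The upper bound follows from Lemma~\ref{lem:Urounds} and the $r$-round algorithm of~\cite{KN}, which makes $O(rn^{2/r})$ IS queries on general graphs.

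\section{Discussion and Open Problems}\label{sec:discussion}

The deterministic non-adaptive complexity of each family considered in~\cite{KN} is now known up to a constant factor. Stars and Matchings both take $\Theta(n\log n)$ queries, for different reasons. For Stars the logarithm comes from the shape of IS queries. For Matchings it comes from the number of inputs, and no choice of disjunctions avoids it. We leave three questions open.
\begin{itemize}
\item For forests, the non-adaptive IS complexity lies between $\Omega(n\log n)$ and $O(n\log^2n)$. Are forests harder than stars and matchings taken separately?
\item For Stars, the complexity lies between $(1-o(1))\,n\ln n$ and $(1+o(1))\,n\log_2n$. What is the leading constant?
\item The family in Proposition~\ref{pro:chains} is solved with $o(\log|\Delta|)$ disjunction queries as $k$ grows. Can this happen for a family of graphs that is closed under subgraphs and isomorphism?
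\end{itemize}

\appendix
\section{Missing Proofs}\label{app:missing}

\subsection{Proof of Proposition~\ref{pro:tracing}}

The argument follows~\cite{BH}. If $d>N/4$, query all singletons. Otherwise we construct a family of queries with the following property.
\begin{itemize}
\item[$(*)$] Whenever $W\subseteq Z\subseteq[N]$, $1\le|Z|\le2d$ and $|W|\ge|Z|/2$, some query meets $Z$ in exactly one item, and that item lies in $W$.
\end{itemize}
The query $[N]$ handles $|Z|=1$, and it also detects the empty set. Let $k$ be a power of two with $2\le k<4d$, and consider the pairs $(Z,W)$ with $k/2<|Z|\le k$. There are at most $(2eN/k)^k$ of them. A random query that includes each item independently with probability $1/(2k)$ works for a given pair with probability
\[
|W|\cdot\frac1{2k}\left(1-\frac1{2k}\right)^{|Z|-1}\ge\frac k4\cdot\frac1{2k}\cdot\frac12=\frac1{16}.
\]
By a union bound, some $\lceil17k\ln(2eN/k)\rceil$ queries work for all these pairs. Summing over $k$ gives $(*)$ with $O(d\log(2N/d))$ queries.

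To decode, let $C$ be the set of items that lie in no negative query, so that $X\subseteq C$. If some query meets $C$ in exactly one item, output that item. Such a query is positive because it meets $C$, so the output always belongs to $X$.

Now let $1\le|X|\le d$. If $|C|\ge2|X|$, choose $X\subseteq Z\subseteq C$ with $|Z|=2|X|$, and apply $(*)$ with $W=Z\setminus X$. This gives a negative query that meets $C$, which is impossible. Hence $|C|<2d$, and $(*)$ with $Z=W=C$ gives the required query.\qed

\subsection{Proof of Lemma~\ref{lem:standard}}

(a) Fix a pair $\set{x,y}$ and a set $Z$ of at most $s$ vertices. A uniformly random vertex set contains $x$ and $y$ and avoids $Z\setminus\set{x,y}$ with probability at least $2^{-s-2}$. There are at most $(N+1)^{s+2}$ choices of the pair and of $Z$, so some family of $O(\log N)$ sets contains such a set for every choice. Query this family. Taking $Z$ to be the set of non-isolated vertices shows that a pair is an edge if and only if every query containing it is positive.

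(b) Let $R$ be the Ramsey number $R(k,k)$. If some vertex has degree at least $R$, its neighborhood contains a clique or an independent set of size $k$. The latter gives an induced star with $k$ edges. Otherwise, repeatedly pick an edge and discard all edges that touch its endpoints or their neighbors. The picked edges form an induced matching, and each step discards fewer than $2R^2$ edges. A graph with more than $4kR^2$ non-isolated vertices has more than $2kR^2$ edges, so $s(k)=4kR^2$ suffices.\qed

\end{document}
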